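# Improperly Learning Decision Trees from Implications in Quasi-Polynomial Time: PAC Learning and Bounded Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ICE model of invariant synthesis, a learner receives positive examples, negative examples, and implications. Existing decision-tree learners for this model return a consistent tree, but its size may grow with the sample, and no useful bound on their convergence is known. We give a learner with quasi-polynomial guarantees, whose hypotheses are Boolean formulas.

If a tree with $s$ leaves over $n$ Boolean attributes satisfies all examples, we PAC learn to error $\varepsilon$, under every distribution, in time $(sn)^{O(\log s\,\log(1/\varepsilon))}$. Now suppose that a loop has a known counter that strictly increases within $\{0,\dots,L\}$, and an invariant that is a tree with $s$ leaves and thresholds of magnitude at most $M$. Then we find an exact inductive invariant, against every teacher, in total time $(snM)^{O(\log s\,\log L)}$. For decision lists, the factor $\log s$ disappears from both bounds.

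We also prove three conditional lower bounds. The exponents for decision lists are optimal up to constants, under a quantitative random $K$-SAT assumption. Linear classifiers have no quasi-polynomial learner in either setting, if learning with errors is hard for quasi-polynomial time. Finally, the exact learner cannot be made to output trees, unless NP has randomized quasi-polynomial algorithms.

**Keywords** Invariant synthesis, ICE learning, decision trees, PAC learning

## 1. Introduction

A black-box invariant synthesizer consists of a verifier, which knows the program, and a learner, which does not. The learner proposes a formula, and the verifier either accepts it or answers with concrete configurations on which it fails. The attraction of this arrangement is that the search for a proof can be handed to a learning algorithm that generalizes from data.

**The ICE Model:** When a proposed formula is not inductive, the verifier finds a step from a configuration $x$ inside it to a configuration $y$ outside it. It cannot tell which of the two is misclassified, so it reports only the implication $x\to y$ [17]. Garg, Neider, Madhusudan, and Roth [18] extended top-down decision-tree induction to such examples. They proved that their tree is always consistent with the sample, and that a variant of their learner eventually finds an invariant if an expressible one exists. They pursued small trees and fast convergence by heuristics.

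**Generalizing from Implications:** Consistency can be achieved by memorizing the sample. The real question is whether the existence of a small tree can be exploited. For labeled examples it can: Ehrenfeucht and Haussler [12] learn trees of size $s$ in time $n^{O(\log s)}$. Their method commits to a region once it can be classified correctly, and then discards its points. This is safe because the unknown tree still fits the remaining points. With implications, a commitment forces labels on points elsewhere, and afterwards no small tree need fit. We show that quasi-polynomial learning is possible all the same.

Our first contribution is an algorithm that compresses an ICE sample into *frames* (Theorem 1). Given a sample consistent with a tree of size $s$, and any $L\ge2$, it computes formulas
$$I_0\subseteq I_1\subseteq\dots\subseteq I_L$$
of size $(sn)^{O(\log s\log L)}$, regardless of the number of examples. Each formula classifies all labeled examples correctly, and each implication leads from a frame into the next one. The algorithm discards fragments of trees that the sample refutes. It then quantifies over the surviving fragments using about $\log L$ quantifiers, and the binary digits of $t$ determine which quantifiers in $I_t$ are universal. Since an implication is violated by at most one frame, we obtain a distribution-free PAC learner (Theorem 2).

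Our second contribution is a convergence bound in the usual ICE protocol (Theorem 3). Suppose that a known counter increases in every iteration and stays in $\{0,\dots,L\}$, as in `for (i = 0; i < L; i++)`. We let the counter select the frame. If some invariant is a tree of size $s$ with thresholds bounded by $M$, the learner finds an exact invariant in total time $(snM)^{O(\log s\log L)}$. It uses no constraint solver, and the teacher may be adversarial. Some restriction on the loop is unavoidable.

Our third contribution is a set of lower bounds, each under a hardness assumption stated in Section 6. For decision lists, the factors $\log(1/\varepsilon)$ and $\log L$ in the exponent are necessary (Theorem 4). Linear classifiers, which are learnable in polynomial time from labeled data, admit no quasi-polynomial learner with implications (Theorem 5). And no efficient algorithm can guarantee a consistent *tree* much smaller than the sample, even when a small one exists (Theorem 6). So trees are a good choice of target, but no splitting heuristic can give them a good worst-case guarantee as hypotheses.

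These results are theoretical, and we make no claim about practical performance.

**Related Work** The closest work is [18], later extended to Horn constraints [13]. Neither bounds the size of the hypothesis in terms of the target. Enumerating trees over Boolean attributes costs $n^{O(s)}$. Houdini [16] is an efficient ICE learner for conjunctions [17]. Run on all clauses of width $d$, it handles trees of depth $d$ in time $n^{O(d)}$, but the depth can be linear in the size. We know of no earlier quasi-polynomial algorithm for either of our settings, even for decision lists. Minimizing violations over mixtures of trees leads to agnostic learning, where the published algorithms known to us take time exponential in a power of $n$, even for disjunctions [11].

Feldman, Immerman, Sagiv, and Shoham [14] proved exponential query lower bounds for invariant inference in unrestricted systems. Feldman and Shoham [15] infer invariants with polynomially many SAT calls when a small decision-tree invariant exists. They use bounded model checking queries, which an ICE teacher does not answer, and they assume that the boundary of the invariant is reachable in a bounded number of steps. Frames come from IC3 [6], whose relation to ICE was studied in [27].

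Decision lists are due to Rivest [24]. Our normal form for trees is a variant of the rank arguments of [5, 12]. Even with labeled data, the exponent in [12] is nearly optimal for $s=n$ under exponential hardness of learning with errors [26]. Our elimination phase is a local consistency procedure in the spirit of Houdini and of existential pebble games [3]. The way in which a fragment decides a point resembles forcing and local search arguments in bounded arithmetic [4, 8].

Theorems 4 and 5 follow the method of [9, 10], in which a learner is turned into a distinguisher. Lattice assumptions were applied to intersections of halfspaces in [19]. Theorem 6 uses parity substitution, as in [20], and a decoding argument of a kind used for promise constraint satisfaction [7].

## 2. Background: ICE Samples and Decision Trees as Cascades of Lists

We identify a configuration with its vector $x\in\mathbb Z^n$ of attribute values, and call it a *point*. Boolean attributes take the values 0 and 1. A *test* has the form $a(x)\le c$, where $a$ is one of the $2n$ signed attributes $\pm x_i$ and $c\in\mathbb Z\cup\{\pm\infty\}$. The negation of a test is again a test.

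A *formula* combines tests by $\wedge$ and $\vee$, and its size is the number of occurrences of tests. We identify a formula with the set of points that satisfy it. A *decision tree* has tests at its internal nodes and labels 0 or 1 at its leaves, and its size is the number of leaves. It is a *decision list* if every internal node has a child that is a leaf. Logarithms are binary, $s\ge2$ and $L\ge2$ throughout, and operations on attribute values have unit cost.

A *sample* is a list of $m$ examples, each of which is a positive point, a negative point, or an implication $x\to y$. A set $H$ *violates* a positive point that it omits, a negative point that it contains, and an implication $x\to y$ with $x\in H$ and $y\notin H$. It is *consistent* with the sample if it violates no example.

It is convenient to view a tree as a short sequence of decision lists.

**Definition 1 (Cascade).** A *cascade* of depth $r$ and width $s$ has layers $0,\dots,r$, each with states $0,\dots,s-1$. Every state of a layer $j<r$ has a list of $s$ rules of the form "if $a(x)\le c$, go to state $p'$ of layer $j+1$". The last rule of each list has $c=\infty$. A rule *fires* on $x$ if its test holds. A point starts in state 0 of layer 0 and always follows the first rule that fires. It is accepted if it ends in state 1 of layer $r$, and rejected otherwise.

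**Lemma 1.** *A tree of size at most $s$ is equivalent to a cascade of width $s$ and depth $\lfloor\log s\rfloor$ that uses only the tests of the tree, their negations, and tests with $c=\infty$. For a decision list, depth 1 suffices.*

*Proof of Lemma 1.* At each internal node, call *light* one child that has at most half of the node's leaves. From any node $v$, follow the other children down to a leaf, which is $v$ itself if $v$ is a leaf. The *successors* of $v$ are the light children hanging off this path, from top to bottom, followed by that leaf. Give $v$ a rule for each of these light children, with the test that leads to it, and a final rule with $c=\infty$ for the leaf. This list has at most $s$ rules, and it routes points as the tree does.

Let layer 0 consist of the root, and let layer $j+1$ consist of the successors of the nodes in layer $j$. The nodes in a layer have disjoint subtrees, so there are at most $s$ of them. Each node in layer $j$ is a leaf or has at most $s/2^j$ leaves. Hence layer $\lfloor\log s\rfloor$ contains only leaves, and we replace them by their labels. Pad short lists, and fill unused states, with rules that have $c=\infty$. A decision list is already a single list of rules that lead to labels. □

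## 3. Eliminating Partial Cascades in the Presence of Implications

There are too many cascades to enumerate, so our algorithm keeps track of small sets of guesses about the rules of the unknown cascade. A few guesses can show that a rule fires on a point. They cannot show that none of the many earlier rules fires. For that we consult the other surviving guesses: a rule counts as the first to fire when no earlier firing rule can be added to the set.

Fix $r$, $s$, and a finite set $\Theta$ of thresholds that contains $\infty$. Put
$$w=\lceil\log(L+2)\rceil,\qquad D=rw+1 .$$
A *slot* is a tuple $(j,p,i,a,p')$, and a *fact* is a slot together with a threshold $c\in\Theta$. The fact asserts that rule $i$ of state $p$ in layer $j$ is "if $a(x)\le c$, go to $p'$". We say that it is *located at* $(j,p)$, has *index* $i$, and fires when its test holds. The number of slots is $N=2rs^3n$.

A *sketch* is a set of at most $D$ facts, no two of which have the same location and index. The family $\mathcal F_0$ of all sketches satisfies
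$$|\mathcal F_0|\le (N|\Theta|+1)^D. \tag{1}$$

Let $\mathcal F\subseteq\mathcal F_0$ be closed under taking subsets. Call a sketch $\tau$ *live* if $\tau\in\mathcal F$ and $|\tau|<D$. A fact $f$ is *available* at a live sketch $\tau$ if $\tau\cup\{f\}\in\mathcal F$. Writing $A(\tau)$ for the set of available facts, we have
$$\tau\subseteq A(\tau),\qquad\text{and}\qquad A(\tau')\subseteq A(\tau)\ \text{ for live }\tau\subseteq\tau'. \tag{2}$$

**Definition 2 (Deciding a point).** A live sketch $\tau$ *decides* $x$ if there are states $p_0=0,p_1,\dots,p_r$ and facts $f_0,\dots,f_{r-1}\in\tau$ such that, for every $j<r$,

1. $f_j$ is located at $(j,p_j)$, fires on $x$, and leads to $p_{j+1}$; and
2. no fact of $A(\tau)$ with the same location as $f_j$ and a smaller index fires on $x$.

In this case $\tau$ *accepts* $x$ if $p_r=1$, and *rejects* $x$ otherwise.

**Lemma 2.** *No live sketch both accepts and rejects a point. If a live sketch accepts (rejects) a point, then so does every live superset.*

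*Proof of Lemma 2.* Suppose that two different sequences of facts satisfy Definition 2, and consider the first layer at which they differ. The two facts there have the same location, so their indices differ. The one with the smaller index fires and is available by (2). This contradicts Condition 2 for the other. For the second claim, the same sequence works in a superset, because the set of available facts can only shrink. □

> **input:** a sample $S$ and a family $\mathcal F$, initially $\mathcal F_0$
>
> 1. **while** some live sketch $\tau$ satisfies one of the following:
>    - (a) for some location, $A(\tau)$ has no fact at that location with threshold $\infty$;
>    - (b) $\tau$ rejects a positive point of $S$ or accepts a negative point of $S$;
>    - (c) $\tau$ accepts $x$ and rejects $y$ for an implication $x\to y$ of $S$;
> 2. **do** delete $\tau$ and all its supersets from $\mathcal F$.
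> 3. **return** $\mathcal F$.
>
> **Algorithm 1:** Eliminating sketches. Availability and decisions refer to the current $\mathcal F$.

The family remains closed under subsets. Every iteration deletes a sketch, so the running time is $m\,|\mathcal F_0|^{O(1)}$. We call $\mathcal F$ *stable for $S$* if it contains $\emptyset$ and no live sketch satisfies (a), (b), or (c).

**Lemma 3.** *Let $C$ be a cascade of depth $r$ and width $s$, with thresholds in $\Theta$, that is consistent with $S$. Let $T$ be the set of facts that describe its rules. If $\mathcal F$ initially contains all subsets of $T$ of size at most $D$, then Algorithm 1 deletes none of them. In particular, its output is stable for $S$.*

*Proof of Lemma 3.* The first deletion of such a set would have to be triggered by a live sketch $\tau\subseteq T$. At that moment $T\subseteq A(\tau)$. Every list of $C$ ends with threshold $\infty$, so (a) does not apply.

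Suppose that $\tau$ decides a point $x$. The facts $f_j$ in Definition 2 are rules of $C$ that fire on $x$. No earlier rule in the same list fires, since that rule would be available. Thus the $f_j$ form the run of $C$ on $x$, and $\tau$ agrees with $C$ on $x$. As $C$ is consistent with $S$, neither (b) nor (c) applies. □

## 4. Building Small Hypotheses from Quantifier Prefixes

A stable family does not directly give a classifier. Different sketches may decide a point differently, and a surviving sketch need not extend to a consistent cascade. We obtain classifiers by quantifying over the ways in which a sketch can be extended.

Throughout this section, $\mathcal F$ is stable for $S$. Call a fact *maximal* at $\tau$ if it has the largest threshold among the facts of its slot in $A(\tau)$. There are at most $N$ maximal facts, and there is at least one because (a) does not apply. Restricting to these facts makes the size of our formulas independent of $\Theta$.

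Let $\tau\in\mathcal F$ with $|\tau|\le r(w-1)$. A *child* of $\tau$ is a sketch obtained from $\tau$ in $r$ steps, each of which adds a fact that is maximal at the current sketch. The added fact may already be present. All these sketches are live, and $\tau$ has between 1 and $N^r$ children.

**Lemma 4.** *For every such $\tau$ and every point $x\in\mathbb Z^n$, some child of $\tau$ decides $x$.*

*Proof of Lemma 4.* Put $\tau_0=\tau$ and $p_0=0$. Suppose that $\tau_j$ and $p_j$ have been chosen, with $j<r$. Since (a) does not apply to $\tau_j$, some fact of $A(\tau_j)$ located at $(j,p_j)$ fires on $x$. Take one with the least index, and let $f_j$ be the maximal fact of its slot. Then $f_j$ has the same index and also fires. Put $\tau_{j+1}=\tau_j\cup\{f_j\}$, and let $p_{j+1}$ be the state to which $f_j$ leads.

The child $\tau_r$ satisfies Condition 1 of Definition 2 by construction. It satisfies Condition 2 because $A(\tau_r)\subseteq A(\tau_j)$ for every $j$. □

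For a binary string $u$ of length $h\le w$ and a sketch $\tau\in\mathcal F$ with $|\tau|\le r(w-h)$, we define a predicate $\Phi^\tau_u$. If $u$ is empty, $\Phi^\tau_u(x)$ says that $\tau$ does not reject $x$. Otherwise, with $\tau'$ ranging over the children of $\tau$,
$$\Phi^\tau_{0u}=\bigwedge_{\tau'}\Phi^{\tau'}_u,\qquad\qquad \Phi^\tau_{1u}=\bigvee_{\tau'}\Phi^{\tau'}_u .$$
Finally, for $0\le t\le L$, let
$$I_t=\Phi^{\emptyset}_{\mathrm{bin}(t)}, \tag{3}$$
where $\mathrm{bin}(t)$ is the $w$-digit binary expansion of $t$, most significant digit first. For example, when $L=2$ the predicates $I_0,I_1,I_2$ have the quantifier prefixes $\forall\forall$, $\forall\exists$, and $\exists\forall$.

The next lemma is the heart of the construction. It says that following an implication costs one increment of the quantifier prefix, read as a binary number. This is why $w$ quantifiers yield about $2^w$ frames.

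**Definition 3 (Frames).** Sets $I_0\subseteq\dots\subseteq I_L$ are *frames* for $S$ if

1. $I_0$ contains every positive point of $S$;
2. $I_L$ contains no negative point of $S$; and
3. for every implication $x\to y$ of $S$ and every $t<L$, $x\in I_t$ implies $y\in I_{t+1}$.

**Lemma 5.** *If $\mathcal F$ is stable for $S$, then the predicates (3) are frames for $S$. Each is expressed by a formula of size at most $(2N)^D$.*

*Proof of Lemma 5.* Children always exist, and decisions persist by Lemma 2. Induction on the length of $u$ therefore gives two observations.

- (i) If $\tau$ rejects $x$, then $\Phi^\tau_u(x)$ is false.
- (ii) If no live $\tau'\supseteq\tau$ rejects $x$, then $\Phi^\tau_u(x)$ is true.

Call a pair $(x,y)$ *respected* if no live sketch accepts $x$ and rejects $y$. We claim that if $(x,y)$ is respected, and $u'$ is the binary successor of $u$ with the same length, then
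$$\Phi^\tau_u(x)\ \Longrightarrow\ \Phi^\tau_{u'}(y). \tag{4}$$
We use induction on the length. If $u$ and $u'$ begin with the same digit, apply the induction hypothesis to every child, and use the monotonicity of $\wedge$ or $\vee$.

Otherwise $u=01\cdots1$ and $u'=10\cdots0$, which includes the case of length one. Assume $\Phi^\tau_u(x)$, and let $\tau'$ be a child that decides $x$, as given by Lemma 4. Since $u$ begins with 0, $\Phi^{\tau'}_{1\cdots1}(x)$ holds. By (i), $\tau'$ does not reject $x$, so it accepts $x$. Every live superset of $\tau'$ then accepts $x$, and hence does not reject $y$. By (ii), $\Phi^{\tau'}_{0\cdots0}(y)$ holds. Since $u'$ begins with 1, this gives $\Phi^\tau_{u'}(y)$ and proves (4).

By Lemma 2, $(x,x)$ is respected for every point $x$, so (4) gives $I_t\subseteq I_{t+1}$. By stability, every implication of $S$ is respected, which gives Condition 3. No live sketch rejects a positive point, so (ii) gives Condition 1.

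For Condition 2, let $x$ be a negative point, which no live sketch accepts. We show that $\Phi^\tau_u(x)$ is false whenever $u$ contains a 0. If $u$ begins with 0, a child that decides $x$ rejects it, and (i) makes the corresponding conjunct false. If $u$ begins with 1, all disjuncts are false by induction. As $L\le2^w-2$, the string $\mathrm{bin}(L)$ contains a 0.

It remains to bound the size. The predicate "$\tau$ does not reject $x$" is a conjunction with one clause for each sequence of $r$ facts of $\tau$ that leads from the start state to a final state other than 1. There are at most $2^{rw}$ such sequences. The clause says that some fact of the sequence does not fire, or that some available fact with the same location and a smaller index does. For the latter it suffices to test maximal facts, so the clause has at most one test per slot. Unfolding (3) produces at most $N^{rw}$ such predicates. The total size is at most $N^{rw}\,2^{rw}N\le(2N)^D$. □

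We can now state the guarantee of the passive learner.

**Theorem 1.** *Given $s$, $L$, and a sample of $m$ examples that is consistent with a decision tree of size at most $s$, one can compute frames $I_0,\dots,I_L$ for it, each a formula of size*
$$(sn)^{O(\log s\,\log L)}.$$
*The running time is $m\,(sn)^{O(\log s\log L)}$ for Boolean attributes, and $(snm)^{O(\log s\log L)}$ for integer attributes. For decision lists, the factor $\log s$ can be omitted from all three bounds.*

*Proof of Theorem 1.* Let $\Theta$ consist of $\pm\infty$ and the values that signed attributes take on the sample. Then $|\Theta|\le4nm+2$, and $|\Theta|\le5$ for Boolean attributes. Lemma 1 gives a consistent cascade of depth $r=\lfloor\log s\rfloor$, or $r=1$ for a list. Rounding its thresholds down to $\Theta$ changes no test on the sample. By Lemma 3, Algorithm 1 returns a stable family, and Lemma 5 gives the frames. The bounds follow from (1), since $N=(sn)^{O(1)}$ and $D=O(r\log L)$. □

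Frames give an exactly consistent formula if we allow a short list of exceptions.

**Corollary 1.** *Under the assumptions of Theorem 1, and in time polynomial in the bounds stated there, one can compute a consistent formula of size $(sn)^{O(\log s\log L)}+2nm/L$.*

*Proof of Corollary 1.* Close the implications under transitivity, which preserves consistency with the tree, and apply Theorem 1. For $t<L$, let $J_t$ be $I_t$ together with the consequents of all implications whose antecedent lies in $I_t$. By transitivity, $J_t$ violates no implication. Since $I_t\subseteq J_t\subseteq I_{t+1}$, it violates no labeled example either. The sets $J_t\setminus I_t$ are pairwise disjoint, and there are at most $m$ distinct consequents. So one of these sets has at most $m/L$ points, each of which is described by $2n$ tests. □

For PAC learning, examples of all three kinds are drawn independently from an arbitrary unknown distribution. The *error* of a hypothesis is the probability that it violates a fresh example. Nothing is assumed about how the two ends of an implication are correlated.

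**Theorem 2.** *Suppose that some decision tree of size at most $s$ has error zero, and let $0<\varepsilon\le1/2$. From $(sn)^{O(\log s\,\log(1/\varepsilon))}$ examples one can compute a formula that, with probability at least $0.99$, has error at most $\varepsilon$. The running time is $(sn)^{O(\log s\,\log(1/\varepsilon))}$ for Boolean attributes, and $(sn)^{O(\log^2 s\,\log^2(1/\varepsilon))}$ for integer attributes with arbitrary thresholds. For decision lists, the factors $\log s$ can be omitted.*

*Proof of Theorem 2.* Draw $m$ examples, and apply Theorem 1 with $L=\lceil2/\varepsilon\rceil$. No frame violates a labeled example. If $I_t$ violates $x\to y$, then every later frame contains $y$. So each example is violated by at most one frame, and we output a frame that violates at most $m/(L+1)\le\varepsilon m/2$ examples.

Let $B=(2N)^D$, which is at least $n$ and at least $1/\varepsilon$. On the at most $2m$ points of $m$ examples, a test has at most $2n(2m+1)$ possible behaviors. A formula of size at most $B$, written with binary gates, has at most $8^B$ choices of shape and gates. Such formulas therefore produce at most $(16n(2m+1))^B$ patterns of violations.

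By the uniform convergence theorem [25], the probability that one of these formulas has empirical and true errors more than $\varepsilon/2$ apart is at most
$$4\,(16n(4m+1))^B\,e^{-\varepsilon^2m/32}.$$
This is below $0.01$ for some $m=B^{O(1)}$. Substituting this $m$ into Theorem 1 gives the running times. □

## 5. Convergent Learning for Bounded Loops

We now return to the interaction with a verifier. A *loop* consists of sets $\mathit{Init},\mathit{Bad}\subseteq\mathbb Z^n$ and a relation $\mathit{Step}$ on $\mathbb Z^n$. We read their elements as positive points, negative points, and implications. An *invariant* is a set that violates none of them. In each round the learner proposes a hypothesis. If it is not an invariant, the teacher returns any example that it violates.

No learner converges quickly on all loops, as was shown in [14]. A simple instance suffices here. Read $n$ Boolean attributes as a number. Let $\mathit{Init}=\{0\}$ and $\mathit{Bad}=\{2^n-1\}$, and let the steps be $x\to x+1$ for all $x<2^n-1$ except one value $\theta$. The invariant $x\le\theta$ is a decision list of size at most $n+1$. Every hypothesis that separates $\mathit{Init}$ from $\mathit{Bad}$ violates some pair $x\to x+1$, and returning this pair excludes only one value of $\theta$. A teacher that postpones the choice of $\theta$ thus forces $\Omega(2^n)$ rounds. We therefore make the length of the loop a parameter.

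**Definition 4 (Bounded loop).** A loop is *$L$-bounded* if it has an attribute $\rho$, known to the learner, such that

1. $0\le\rho(x)\le L$ for every $x\in\mathit{Init}$; and
2. $\rho(x)<\rho(y)\le L$ for every step $x\to y$ with $0\le\rho(x)\le L$.

The loop body is otherwise arbitrary. In particular, it may be nondeterministic, and infinitely many points may be reachable.

> **input:** $s$, $M$, $L$, and the counter $\rho$
>
> 1. $r\leftarrow\lfloor\log s\rfloor$; $\ \Theta\leftarrow\{-M-1,\dots,M\}\cup\{\pm\infty\}$; $\ \mathcal F\leftarrow\mathcal F_0$; $\ S\leftarrow$ the empty sample.
> 2. **repeat**
>    - (a) Update $\mathcal F$ by running Algorithm 1 on $S$ and the current $\mathcal F$.
>    - (b) Compute $I_0,\dots,I_L$ from $\mathcal F$ by (3).
>    - (c) Propose $H=\bigvee_{t=0}^{L}\,(\rho=t\ \wedge\ I_t)$.
>    - (d) If the teacher accepts, **return** $H$. Otherwise add its example to $S$.
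>
> **Algorithm 2:** A convergent ICE learner for bounded loops.

**Theorem 3.** *Consider an $L$-bounded loop with an invariant that is a decision tree of size at most $s$, whose thresholds have absolute value at most $M$, where $M\ge1$. Against every teacher, Algorithm 2 returns an invariant. The number of rounds, the size of the invariant, and the learner's total running time are all*
$$(snM)^{O(\log s\,\log L)}.$$
*For decision lists, taking $r=1$ gives the bound $(snM)^{O(\log L)}$.*

*Proof of Theorem 3.* By Lemma 1, the tree is equivalent to a cascade with thresholds in $\Theta$. This cascade is consistent with everything the teacher returns. By Lemma 3, applied in each round, $\mathcal F$ is stable for $S$ after step (a).

We claim that every counterexample causes a deletion. Suppose instead that $\mathcal F$ is still stable after the counterexample is added to $S$. The formulas $I_t$ depend only on $\mathcal F$, so by Lemma 5 they are frames for the enlarged sample. There are three cases.

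- The example is a positive point $x$. Then $0\le\rho(x)\le L$ and $x\in I_0\subseteq I_{\rho(x)}$, so $x\in H$.
- The example is a negative point $x$. Then $x\notin I_L$, and $H\subseteq I_L$, so $x\notin H$.
- The example is a step $x\to y$ with $x\in H$. Put $t=\rho(x)$. Then $0\le t<\rho(y)\le L$ and $x\in I_t$. Hence $y\in I_{t+1}\subseteq I_{\rho(y)}$, so $y\in H$.

In each case $H$ does not violate the example, which is a contradiction.

It follows that there are at most $|\mathcal F_0|$ rounds. Each takes time polynomial in $|\mathcal F_0|$ and $(2N)^D$. The theorem follows from (1), with $|\Theta|=2M+4$. □

For Boolean attributes, and for $s$ and $L$ polynomial in $n$, the total time is $2^{O(\log^3n)}$. Note that the bound is quasi-polynomial in the values of $L$ and $M$, not in their bit lengths.

## 6. Lower Bounds

We first give two bounds that hold for every representation of hypotheses, and then one for learners that must output trees.

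### 6.1 Decision Lists and Linear Classifiers

To treat both of our settings at once, say that a class is *learnable at cost $B$ with resolution $L$* if it has at least one of the following:

- a PAC learner, as in Theorem 2, with error $1/(6L)$;
- an ICE learner, as in Theorem 3, for $L$-bounded loops that have an invariant in the class.

In either case the learner may be randomized, succeeds with probability at least $3/4$, and takes at most $B$ bit operations. Its hypotheses are arbitrary strings, interpreted by a fixed evaluator that runs in time $B$. We assume that $B$ is at least the length of a point.

Both bounds come from a loop that does nothing but count. Let $Z$ be a finite set. For a function $v:Z\to\{0,\dots,L-1\}$, define
$$C_v=\{(z,t):\ v(z)\ge t\}\ \subseteq\ Z\times\{0,\dots,L\}.$$
Each pair $(z,t)$ is presented as an efficiently computable attribute vector, which in the ICE setting includes $t$ as the counter. The set $C_v$ satisfies the implication $(z,t)\to(z,t+1)$ exactly when $v(z)\ne t$.

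**Lemma 6.** *Suppose that $\{C_v:v\in\mathcal V\}$ is learnable at cost $B$ with resolution $L$, and let $m=16L(B+1)$. There is a randomized test, running in time polynomial in $m$, on lists $(z_1,t_1),\dots,(z_m,t_m)$ with $0\le t_i<L$, that has the following properties.*

1. *If some $v\in\mathcal V$ has $v(z_i)\neq t_i$ for all $i$, the test accepts with probability at least $3/4$.*
2. *If the list is uniformly random, then with probability at least $1-2^{-B-1}$ it is a list that the test never accepts.*

*Proof of Lemma 6.* For each $i$, form three examples: the positive point $(z_i,0)$, the implication $(z_i,t_i)\to(z_i,t_i+1)$, and the negative point $(z_i,L)$. These $3m$ examples form an $L$-bounded loop. Run the PAC learner on the uniform distribution over them, or run the ICE learner with a teacher that scans them. Stop the learner after $B$ steps. Accept if it has output a hypothesis that violates at most $m/(2L)$ of the examples.

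In the first case $C_v$ is consistent with all the examples, so the test accepts whenever the learner succeeds.

In the second case, fix a hypothesis $H$. For every $z$, either $H$ omits $(z,0)$, or it contains $(z,L)$, or it violates $(z,t)\to(z,t+1)$ for some $t<L$. So each triple contains a violated example with probability at least $1/L$, independently of the other triples. By the Chernoff bound, $H$ violates at most $m/(2L)$ examples with probability at most $e^{-m/(8L)}=e^{-2(B+1)}$. A union bound over the fewer than $2^{B+1}$ possible outputs completes the proof. □

Following [10], an algorithm *refutes* random $K$-SAT with a given number of clauses if it accepts every satisfiable formula, and rejects all but a vanishing fraction of all formulas, each with probability at least $3/4$. We use the following quantitative form of the assumption made there.

**Assumption R.** There is an $\alpha>0$ such that, for all large $K$, no polynomial-time algorithm refutes random $K$-SAT with $\nu$ variables and $\nu^{\alpha K}$ clauses.

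Known polynomial-time algorithms need about $\nu^{K/2}$ clauses [1], and so do sum-of-squares relaxations of constant degree [21].

**Theorem 4.** *Under Assumption R, decision lists over $n$ Boolean attributes are not learnable with resolution $L$ at cost $f(L)\,n^{o(\log L)}$, for any function $f$.*

*Proof of Theorem 4.* Let $L=2^K$, and let $Z$ be the set of $K$-tuples of distinct variables. For an assignment $\sigma$, let $v_\sigma(z)$ be the number with binary digits $\sigma(z_1),\dots,\sigma(z_K)$. Describe a clause by its tuple $z$ and by the unique $t<L$ whose digits falsify it. A random clause gives a uniformly random pair $(z,t)$, and $\sigma$ satisfies the clause exactly when $v_\sigma(z)\neq t$.

We use $2K\nu+1$ Boolean attributes. One says that $t=L$. The attribute $e_{j,i,b}$ says that $t<L$, that $z_j$ is the $i$-th variable, and that the $j$-th digit of $t$ is $b$. Consider the following list.

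- If $t=L$, output 0.
- For $j=1,\dots,K$ in order, and for every $i$: if $e_{j,i,1-\sigma(i)}$ holds, output $\sigma(i)$.
- Otherwise, output 1.

For $t<L$, this list finds the most significant digit at which $v_\sigma(z)$ and $t$ differ, if there is one. It therefore computes $C_{v_\sigma}$.

By Lemma 6, a learner of cost $B$ refutes random $K$-SAT with $O(2^KB)$ clauses. For the stated cost and a large fixed $K$, this number is below $\nu^{\alpha K}$ for all large $\nu$, which contradicts Assumption R. □

So the bounds $n^{O(\log(1/\varepsilon))}$ and $n^{O(\log L)}$ for Boolean decision lists have optimal exponents, up to constants, under Assumption R. From labeled examples, the same class is learnable in polynomial time [24].

For linear classifiers we use *learning with errors* (LWE) [23]. The task is to distinguish uniformly random pairs $(a,\beta)\in\mathbb Z_q^\nu\times\mathbb Z_q$ from pairs with uniform $a$ and $\beta=\langle a,\sigma\rangle+e \bmod q$, where $\sigma$ is a fixed secret and $e$ is a random error. We need only that $q$ is polynomial in $\nu$ and that $|e|<\lfloor q/2\rfloor$. The usual Gaussian errors of width $q/\nu^{\Omega(1)}$ obey this bound except with probability $\exp(-\nu^{\Omega(1)})$, which is negligible even for quasi-polynomially many samples.

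**Theorem 5.** *Suppose that, for some such parameters, LWE cannot be solved with advantage $1/2$ using quasi-polynomial time and quasi-polynomially many samples. Then linear threshold functions over $n$ integer attributes are not learnable with resolution $L$ at a cost quasi-polynomial in $n$ and $L$. This holds even when $L$, the weights, and the attribute values are bounded by a polynomial in $n$.*

*Proof of Theorem 5.* Represent residues by $0,\dots,q-1$. Let $Z=\{0,\dots,q-1\}^{\nu+1}$ and $L=(\nu+1)q^2$. Put $v_\sigma(a,b)=\langle a,\sigma\rangle+b$, computed over the integers, so that $0\le v_\sigma<L$. Then $C_{v_\sigma}$ is the halfspace $\langle a,\sigma\rangle+b-t\ge0$.

Given a pair $(a,\beta)$, choose $t<L$ uniformly, and put
$$b=\bigl(t-\beta+\lfloor q/2\rfloor\bigr)\bmod q .$$
If $(a,\beta)$ is uniform, then so is $((a,b),t)$. If it is an LWE pair, then
$$v_\sigma(a,b)-t\equiv\lfloor q/2\rfloor-e\not\equiv0\pmod q,$$
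so $v_\sigma(a,b)\ne t$. The test of Lemma 6 thus distinguishes the two cases with advantage at least $1/2$, in time polynomial in $L$ and the cost. □

### 6.2 Trees as Hypotheses

We finally show that our use of formulas is necessary for exact consistency. In contrast, from a labeled Boolean sample one can find a consistent tree of size $n^{O(\log s)}$ in quasi-polynomial time [12].

We use the following consequence of the PCP theorem and parallel repetition [2, 22]. There is a constant $\kappa$ such that, for every $k\ge2$, a 3-CNF of size $\nu$ can be transformed in time $\nu^{\kappa\log k}$ into a bipartite multigraph $(U,W,E)$, an alphabet $\Sigma$ with $2\le|\Sigma|\le k^\kappa$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\ell$ of the vertices *satisfies* an edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. If the 3-CNF is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $1/k^2$ fraction of them.

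**Theorem 6.** *Fix $0<\eta<1$. Consider randomized algorithms that are given $s$ and a sample of $m$ examples consistent with a tree of size at most $s$, and that must return a consistent decision tree.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees size $(sn)^{O(1)}\,m^{1-\eta}$.*
2. *Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial-time algorithm guarantees size $2^{\log^{O(1)}(sn)}\,m^{1-\eta}$.*

*Both statements hold for samples that form 2-bounded loops in which all attributes other than the counter are Boolean.*

*Proof of Theorem 6.* Take an instance as above, and put $g=\lceil\kappa\log k\,\log\nu\rceil$. Then $|U|+|W|$, $|E|$, and $|\Sigma|$ are at most $2^g$.

*The sample.* A point is a triple $(\rho,u,\xi)$. Here $\rho\in\{0,1,2\}$ is the counter, $u$ is a vertex given by indicator attributes, and $\xi$ consists of one block of $g$ bits for each symbol of $\Sigma$. We say that $\xi$ *encodes* the vector $z\in\{0,1\}^\Sigma$ of its block parities.

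For each vector $z$ used below, let $\mathrm{Enc}(z)$ be a list of $3g|\Sigma|\,2^{gk}$ independent uniformly random encodings of $z$. With probability $1-o(1)$, these lists have the following property.

> (∗) Every assignment to fewer than $gk$ bits that extends to an encoding of $z$ extends to a member of $\mathrm{Enc}(z)$.

Indeed, one random encoding matches such an assignment with probability at least $2^{-gk}$. The failure probability is therefore at most $2^{|\Sigma|}\,3^{g|\Sigma|}\,e^{-3g|\Sigma|}$.

The positive points are $(0,u,\xi)$ for $u\in U$ and $\xi\in\mathrm{Enc}(\mathbf 1)$. The negative points are $(2,v,\xi)$ for $v\in W$ and $\xi\in\mathrm{Enc}(\mathbf 0)$. For each edge $e=(u,v)$ and each set $O\subseteq\Sigma$ with $|O|<k$, let $z$ be the indicator vector of $\Sigma\setminus O$. Fix a point $y_{e,O}=(1,v,\xi')$ in which $\xi'$ encodes $z$, and include the implications
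$$(0,u,\xi)\to y_{e,O}\quad\text{for }\xi\in\mathrm{Enc}(z\circ\pi_e),\qquad\quad y_{e,O}\to(2,v,\xi)\quad\text{for }\xi\in\mathrm{Enc}(z).$$
This sample is a 2-bounded loop. There are at most $|\Sigma|^k$ sets $O$, so
$$\log n=O(g),\qquad\log m\le gk\,\bigl(1+1/\log\nu+O(1/k)\bigr). \tag{5}$$

*Satisfiable case.* Let $\ell$ satisfy all edges. Consider the tree that identifies the vertex $u$ of a point and then outputs the parity of block $\ell(u)$. It is consistent, because $(z\circ\pi_e)(\ell(u))=z(\ell(v))$ for each edge $e=(u,v)$. Its size is at most $s=2^{2g}$.

*Unsatisfiable case.* Assume (∗). We show that every consistent tree has at least $2^{(g-1)k}$ leaves. Suppose that some consistent tree has fewer.

Once $\rho$ and the vertex are fixed, each reachable leaf corresponds to an assignment to some number $b$ of the bits of $\xi$. This assignment completes at most $b/g$ blocks. So a random encoding of any fixed vector reaches the leaf with probability at most $2^{-b(g-1)/g}$. Since these probabilities sum to one, some leaf with $b<gk$ is reached by an encoding of that vector.

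For $u\in U$, choose such a leaf for $\rho=0$ and the vector $\mathbf 1$. Let $P_u$ be the set of blocks that its assignment completes. For $v\in W$, choose such a leaf for $\rho=2$ and the vector $\mathbf 0$, and define $O_v$ in the same way. All these sets have fewer than $k$ elements. By (∗) and consistency, the leaf of $u$ has label 1 and the leaf of $v$ has label 0.

Some edge $e=(u,v)$ has $\pi_e(P_u)\cap O_v=\emptyset$. Otherwise, labeling the vertices by random elements of their sets would satisfy every edge with probability at least $1/k^2$.

For this edge, let $z$ be the indicator vector of $\Sigma\setminus O_v$. Then $z\circ\pi_e$ equals 1 on $P_u$. A block that is not completed can be given either parity, so the assignment at the leaf of $u$ extends to an encoding of $z\circ\pi_e$. By (∗), an antecedent of $y_{e,O_v}$ reaches that leaf, and the tree must accept $y_{e,O_v}$. Likewise $z$ equals 0 on $O_v$, so a consequent of $y_{e,O_v}$ reaches the leaf of $v$ and is rejected. This contradicts consistency.

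*Choice of $k$.* For Part 1, let $k$ be a large constant. For Part 2, if the guaranteed size is $2^{\log^c(sn)}m^{1-\eta}$ with $c\ge1$, let $k=\lceil\log^{2c}\nu\rceil$, so that $g^c=o(k)$. In both cases, (5) shows that the guaranteed size is below $2^{(g-1)k}$ for large $\nu$. We can thus decide satisfiability by running the algorithm for its allotted time and checking whether it returns a consistent tree that small. The sample has size $2^{O(gk)}$, which is polynomial in $\nu$ in Part 1 and quasi-polynomial in Part 2. □

An ICE learner yields a consistent hypothesis when a finite sample is used as its teacher. So, under the assumption of Part 2, Theorem 3 fails for learners that output trees, already for $L=2$.

## 7. Conclusions

Decision trees remain PAC learnable in quasi-polynomial time when the examples include implications, provided that the learner may output formulas. For loops with a known bounded counter, the same construction finds exact invariants in time quasi-polynomial in the size of the tree, the number of attributes, the largest threshold, and the length of the loop. Under the assumptions of Section 6, implications reverse the usual ranking of two basic classes: linear classifiers are easier than trees with labeled data, and harder with implications.

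Several questions remain open. For general trees, we do not know whether the product $\log s\cdot\log L$ in the exponent can be replaced by a sum. We also do not know whether $M$ can be replaced by $\log M$ in Theorem 3. Finally, the increment argument of Lemma 5 uses a single antecedent, and it would be valuable to extend it to the Horn constraints that arise from recursive and concurrent programs.

## References

[1] S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In *FOCS*, 2015.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.*, 74(3), 2008.

[4] A. Atserias and M. Müller. Partially definable forcing and bounded arithmetic. *Arch. Math. Logic*, 54, 2015.

[5] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Inf. Process. Lett.*, 42(4), 1992.

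[6] A. R. Bradley. SAT-based model checking without unrolling. In *VMCAI*, 2011.

[7] J. Brakensiek and V. Guruswami. Promise constraint satisfaction: Algebraic structure and a symmetric Boolean dichotomy. *SIAM J. Comput.*, 50(6), 2021.

[8] S. R. Buss and J. Krajíček. An application of Boolean complexity to separation problems in bounded arithmetic. *Proc. London Math. Soc.*, 69, 1994.

[9] A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014.

[10] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

[11] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[12] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 82(3), 1989.

[13] P. Ezudheen, D. Neider, D. D'Souza, P. Garg, and P. Madhusudan. Horn-ICE learning for synthesizing invariants and contracts. *Proc. ACM Program. Lang.*, 2(OOPSLA), 2018.

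[14] Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham. Complexity and information in invariant inference. *Proc. ACM Program. Lang.*, 4(POPL), 2020.

[15] Y. M. Y. Feldman and S. Shoham. Invariant inference with provable complexity from the monotone theory. In *SAS*, 2022.

[16] C. Flanagan and K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. In *FME*, 2001.

[17] P. Garg, C. Löding, P. Madhusudan, and D. Neider. ICE: A robust framework for learning invariants. In *CAV*, 2014.

[18] P. Garg, D. Neider, P. Madhusudan, and D. Roth. Learning invariants using decision trees and implication counterexamples. In *POPL*, 2016.

[19] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75(1), 2009.

[20] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

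[21] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[22] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[23] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[24] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

[25] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2), 1971.

[26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[27] Y. Vizel, A. Gurfinkel, S. Shoham, and S. Malik. IC3 – flipping the E in ICE. In *VMCAI*, 2017.
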